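# Over-Relaxed VASSO: Worst-Case Adversaries from Single Samples near Interpolating Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-aware minimization (SAM) computes its perturbation from one minibatch, so the perturbation can be *friendly* to the full loss. VASSO counters this with a gradient average of weight $\theta\in(0,1)$. We show that, near interpolating minima, this recursion can remove friendliness, but that the weight must in general leave its prescribed range.

First, consider any interpolating quadratic problem whose top Hessian eigenvalue is simple and whose top eigenvector is not shared by all minibatches. With small steps and a small random initialization, the adversary misses a constant fraction of the sharpness, uniformly over all $\theta\in(0,1]$.

Second, consider smooth losses with a nondegenerate manifold of interpolating minima. Start near the manifold, and let the radius, the step size and $2-\theta$ vanish at suitable polynomial rates. The same recursion then produces asymptotically worst-case adversaries for the full loss at every batch size, including one. Its iterates follow the subgradient flow of the largest Hessian eigenvalue. This holds without added noise if that eigenvalue stays simple, and with a vanishing dither otherwise.

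## 1 Introduction

SAM [2] trains a model by approximately solving
$$\min_x\ \max_{\|\epsilon\|\le\rho} f(x+\epsilon).\tag{1}$$
At a minimum of $f$, the inner problem penalizes the largest eigenvalue of the Hessian. Whether the algorithm does so depends on the batch size. Wen, Ma and Li [3] proved that full-batch SAM descends the largest eigenvalue along the manifold of minima, provided that this eigenvalue is simple. They also proved that SAM with batch size one descends the trace instead.

Li, Zhang and Giannakis [1] describe the shortfall of minibatch SAM as a *friendly adversary*: a perturbation that harms its own batch may leave the remaining data unharmed. Their remedy, VASSO, perturbs along a moving average of stochastic gradients. They bound the error of this average as a gradient estimate. At a minimum, however, the gradient vanishes and the worst perturbation is determined by curvature. The question behind their work therefore remains: *can a moving average of minibatch gradients recover the adversary of (1)?*

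We answer this question near interpolating minima. Our contributions are as follows.

- ❖ **Averaging does not suffice.** On interpolating quadratics with a simple top eigenvalue whose eigenvector is not common to all batches, friendliness stays bounded away from zero for small steps and a small random initialization. The bound is uniform over $\theta\in(0,1]$, even if $\theta$ vanishes arbitrarily fast (Theorem 1).
- ❖ **Over-relaxation does.** Near a nondegenerate manifold of interpolating minima, friendliness vanishes when $\theta\to2$ under the scaling (5). The iterates then descend the largest eigenvalue of the full Hessian, at any batch size and at the per-step cost of VASSO (Theorem 2). Without added noise, this requires that eigenvalue to be simple.
- ❖ **The eigengap can be dropped.** With a vanishing dither, the same conclusion holds through eigenvalue collisions, where sharpness is not differentiable.

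**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm. We write $\hat d=d/\|d\|$, with $\hat 0=0$. Constants $c,C>0$ may change from line to line.

## 2 The setting, the metric, and the barrier

This section fixes the model, defines friendliness directly through (1), and shows that averaging cannot remove it.

### 2.1 The setting

**Assumption 1 (sampling).** The batches $B_t$ are i.i.d. on a finite set $\mathfrak B$, and each $B\in\mathfrak B$ has probability $p_B>0$. Each $f_B:\mathbb R^n\to\mathbb R$ is $C^\infty$, and $f=\sum_Bp_Bf_B$.

**Assumption 2 (interpolating minima).** There is a smooth embedded submanifold $\Gamma\subset\mathbb R^n$ of positive codimension, each point of which is a local minimum of every $f_B$. For $y\in\Gamma$, the kernel of $H(y):=\nabla^2f(y)$ is the tangent space of $\Gamma$ at $y$.

These assumptions cover smooth least-squares models whose per-sample output gradients are linearly independent on the interpolating set, as in [3]. They allow any batch size.

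The stochastic gradient is $g_t(x)=\nabla f_{B_t}(x)+\sigma\xi_t$. The optional dither $\xi_t$ is uniform on $\{\pm1\}^n$ and independent of everything else. VASSO is the recursion
$$\boxed{\ d_t=(1-\theta)d_{t-1}+\theta g_t(x_t),\qquad \epsilon_t=\rho\,\hat d_t,\qquad x_{t+1}=x_t-\eta\,g_t(x_t+\epsilon_t).\ }\tag{2}$$
SAM is the case $\theta=1$. We allow every $\theta\in(0,2)$ and use a single initialization throughout:
$$x_0=y^\circ+\eta\rho\,w',\qquad d_{-1}=\frac{\theta\eta\rho}{2-\theta}\,w.\tag{3}$$
Here $y^\circ\in\Gamma$, and $w,w'$ are independent standard Gaussian vectors.

### 2.2 The metric

**Definition 1 (friendliness).** The friendliness at step $t$ is
$$\mathcal F_t=\rho^{-2}\Big[\max_{\|\epsilon\|\le\rho}f(x_t+\epsilon)-f(x_t+\epsilon_t)\Big]\ \ge0.$$

Let $S(y)=\lambda_{\max}(H(y))$. On $\Gamma$, the objective in (1) equals $f(y)+\frac{\rho^2}2S(y)+O(\rho^3)$. Hence $\mathcal F_t$ measures the error of the adversary on the scale of the sharpness itself.

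Steepest descent of this objective along $\Gamma$ is the *sharpness flow*
$$\dot Y\in-\tfrac12\Big\{P_Y\nabla^3f(Y)[U]\ :\ U\succeq0,\ \operatorname{tr}U=1,\ \langle U,H(Y)\rangle=S(Y)\Big\}.\tag{4}$$
Here $P_Y$ projects onto the tangent space, and solutions are absolutely continuous curves in $\Gamma$. The set in braces is the subdifferential of $S$ on $\Gamma$. When the top eigenvalue is simple, (4) is the gradient flow obtained for full-batch SAM in [3].

### 2.3 The barrier: averaging leaves the adversary friendly

**Theorem 1 (no $\theta\le1$ removes friendliness).** Let Assumption 1 hold with $f_B(x)=\frac12x^\top H_Bx$ and $H_B\succeq0$, and let $\sigma=0$. Suppose that the top eigenvalue of $H=\sum_Bp_BH_B$ is simple, and that its unit eigenvector $v$ is not a common eigenvector of all the $H_B$.

Then there are $c,\eta_0>0$, depending only on $(p_B,H_B)_B$, with the following property. For every $\theta\in(0,1]$, $\rho>0$, $\eta\le\eta_0$ and $T\ge\eta^{-1}\log(1/\eta)$, the recursion (2)–(3) satisfies
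$$\frac1T\sum_{t=0}^{T-1}\mathbb P(\mathcal F_t\ge c)\ \ge\ c .$$

For linear least squares with batch size one, the eigenvector condition fails only if every feature vector is parallel or orthogonal to $v$. The same is true for uniformly drawn subsets of any fixed size below the full batch, as one sees by exchanging one sample.

The main difficulty is small $\theta$, where one might expect batch noise to average out. Two effects prevent this. An energy inequality forces the average $d_t$ itself to be small. Meanwhile, an entropy inequality shows that the law of the state is almost invariant under each *individual* batch update. Long runs of one batch turn a small $d_t$ away from $v$, so an almost invariant law cannot concentrate near that direction.

## 3 Over-relaxation

This section explains why weights near two behave differently, and then states the main result.

### 3.1 Design and analysis

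Near a minimum, full-batch SAM bounces across the valley with period two [4]. Information about curvature is carried by the alternating part of the gradient sequence.

The filter in (2) multiplies an alternating signal by $\theta/(2-\theta)$. It multiplies the variance of white noise by the same factor. The ratio of signal power to noise power is therefore also multiplied by $\theta/(2-\theta)$. This factor is below one for $\theta<1$, and it is unbounded as $\theta\to2$.

This motivates the following scaling. Fix $0<b\le a<2$ and $0<r<\frac14\min\{b,2-b\}$, and set
$$\boxed{\ \eta=\rho^a,\qquad\theta=2-\rho^{a+b},\qquad\bar\sigma=\rho^{\,1+r+(a-b)/2}.\ }\tag{5}$$
One admissible choice is $\eta=\rho$, $\theta=2-\rho^2$ and $\bar\sigma=\rho^{6/5}$.

**Theorem 2 (over-relaxed VASSO descends worst-case sharpness).** Let Assumptions 1 and 2 hold, and let $Y:[0,\tau]\to\Gamma$ solve (4) with $Y(0)=y^\circ$. Run (2)–(3) with the parameters (5) for $T=\lfloor\tau/(\eta\rho^2)\rfloor$ steps. Assume one of the following:

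1. $0\le\sigma\le\bar\sigma$, and the top eigenvalue of $H$ is simple along $Y$;
2. $\sigma=\bar\sigma$, with no condition on multiplicities.

Then, in probability as $\rho\to0$,
$$\frac1T\sum_{t=0}^{T-1}\mathcal F_t\to0\qquad\text{and}\qquad\max_{0\le t\le T}\big\|x_t-Y(\eta\rho^2t)\big\|\to0 .$$

Case 1 with $\sigma=0$ applies to every problem in Theorem 1. The two theorems thus separate $\theta\le1$ from $\theta\to2$ with the same loss, batches, step size, radius and horizon.

The proof identifies a power method inside (2). After removing the alternating sign and rescaling, $d_t$ approximately follows
$$\dot W=-W+\tfrac12H^2\hat W .$$
One factor of $H$ comes from the response of the iterate to the perturbation. The other comes from evaluating the next gradient. These factors involve independent batches, so their mean is the square of the *full* Hessian.

### 3.2 Additional perspectives

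**Stability does not measure strength.** The $\delta$-stability of [1] controls $\rho\,\big|\|d_t\|-\|\nabla f(x_t)\|\big|$. In Theorem 1, Lemma 1 shows that this quantity averages $O(\sqrt\eta\rho^2)$. This is negligible relative to the sharpness, yet the adversary is friendly. In Theorem 2, Lemma 5 shows that it has the much larger order $\rho^{2-b}$ with high probability, yet the adversary is asymptotically optimal.

**Cost.** Each step uses two minibatch gradients and one stored vector. No Hessian-vector products or inner loops are needed.

**Role of the dither.** When an eigenvalue rises to the top, the adversary needs a component along its eigenvector. The dither supplies this component whether or not the sampling noise does.

## 4 Other related works

**Dynamics of SAM.** The closest results are [3,4]. Our sign change is inspired by the period-two analysis of [4], and following the projection onto $\Gamma$ is the approach of [3,9]. Relative to [3], Theorem 2 obtains the top-eigenvalue flow without full batches and, given the dither, without an eigengap. Unlike [3], it does not cover the initial descent to $\Gamma$. Other analyses concern the Hessian trace [7], diffusion approximations [10], or linear stability [11].

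**SAM variants.** Eigen-SAM [5] documents poor alignment with the top eigenvector and corrects it by explicit power iterations. X-SAM [6] also uses an estimated eigenvector. F-SAM [8] subtracts a moving average from the current gradient. Negative momentum has been used to damp oscillations in games [12], whereas here a negative coefficient amplifies an oscillation.

**Proof techniques.** Relating volume contraction to near-invariance through relative entropy goes back to Furstenberg [13] and Baxendale [14]. The equation for $\hat W$ is a time change of Oja's flow [15]. Using noise to leave unstable directions is classical [16], as is the monotonicity argument for comparing subgradient flows [17].

## 5 Concluding remarks

Near interpolating minima, the VASSO recursion can recover the worst-case adversary from single samples. It does so as $\theta\to2$, while no choice in $(0,1]$ does so on the quadratics of Theorem 1. The positive result is asymptotic and starts near the manifold, and the constant in the negative result depends on the problem. Both results concern the objective (1). We report no experiments and make no claim about test error.

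## Appendix A: Missing proofs

### A.1 Useful lemmas for Theorem 1

In A.1 and A.2, constants depend only on $(p_B,H_B)_B$. Put $\beta=1-\theta$ and $L=\max_B\|H_B\|$, and assume $\eta\le\min\{1/(2L),1/4\}$. Let $\lambda_1>\lambda_2$ be the two largest eigenvalues of $H$.

The space $\mathcal N=\operatorname{range}H$ contains the range of every $H_B$. Let $z_t$ be the projection of $x_t$ onto $\mathcal N$, and abbreviate $g_t=H_{B_t}z_t$. Then
$$d_t=\beta d_{t-1}+\theta g_t,\qquad z_{t+1}=z_t-\eta g_t-\eta\rho H_{B_t}\hat d_t .$$

**Lemma 1 (the average is small).** For every $T\ge1$,
$$\frac1T\sum_{t<T}\mathbb E\|z_t\|^2\le C\eta\rho^2,\qquad\frac1T\sum_{t<T}\mathbb E\|d_{t-1}\|\le C\rho\min\{\eta,\theta\}.$$

*Proof.* Since $\beta\ge0$, we have $\|d_t\|\le\beta\|d_{t-1}\|+\theta\langle\hat d_t,g_t\rangle$. Summing gives
$$\sum_{t<T}\|d_t\|\le\|d_{-1}\|/\theta+\sum_{t<T}\langle\hat d_t,g_t\rangle .$$
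Since $\eta L\le1/2$, we also have
$$\|z_{t+1}\|^2\le\|z_t\|^2-\eta\langle z_t,g_t\rangle-2\eta\rho\langle\hat d_t,g_t\rangle+2\eta^2\rho^2L^2 .$$
Combining these inequalities with (3) yields
$$\sum_{t<T}\mathbb E\big[z_t^\top Hz_t+2\rho\|d_t\|\big]\le CT\eta\rho^2.\tag{6}$$
This proves the first bound, and the second when $\theta\ge\eta$.

Now let $\theta<\eta$. Set $a_t=\langle z_t,d_{t-1}\rangle$ and $Q_B(d)=\langle\hat d,H_Bd\rangle$. The function $Q_B$ is $3L$-Lipschitz, and the recursion gives
$$\eta\rho\,Q_{B_t}(d_t)=a_t-a_{t+1}-\theta a_t+\theta\langle z_t,g_t\rangle-\eta\langle g_t,d_t\rangle.\tag{7}$$
By (6), there is $M\in[T,2T]$ with $\mathbb E\|z_M\|^2\le C\eta\rho^2$. We sum (7) over $t<M$ and bound each term.

- Minkowski's inequality and (6) give $(\mathbb E\|d_{M-1}\|^2)^{1/2}\le C\theta M\sqrt\eta\rho$. Hence $\mathbb E|a_0-a_M|\le C\theta M\eta\rho^2$.
- Convexity gives $\|d_t\|^2\le\beta\|d_{t-1}\|^2+\theta\|g_t\|^2$, so $\sum_{t<M}\mathbb E\|d_{t-1}\|^2\le CM\eta\rho^2$. The two terms multiplied by $\theta$ therefore contribute at most $C\theta M\eta\rho^2$.
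- We have $2\theta\langle g_t,d_t\rangle\ge\|d_t\|^2-\|d_{t-1}\|^2$. The last term therefore contributes at most $\eta\,\mathbb E\|d_{-1}\|^2/(2\theta)\le C\theta\eta\rho^2$.

It follows that $\sum_{t<M}\mathbb E\,Q_{B_t}(d_t)\le C\theta M\rho$.

The component of $d_{t-1}$ in $\ker H$ has norm at most $\|d_{-1}\|$. Replacing $d_t$ by $\beta d_{t-1}$ and averaging over $B_t$ thus gives
$$\mathbb E\,Q_{B_t}(d_t)\ge c\,\mathbb E\big[\|d_{t-1}\|-\|d_{-1}\|\big]-C\theta\,\mathbb E\|z_t\| .$$
Summing over $t<M$ completes the proof. ∎

Put $h=\sqrt{\theta+\eta}$ and rescale the state as
$$Z_t=\Big(\frac{h\,z_t}{\eta\rho},\ \frac{h^2d_{t-1}}{\theta\eta\rho}\Big)\in\mathcal N\times\mathbb R^n .$$
Then $Z_{t+1}=\Phi_{B_t}(Z_t)$, where $\Phi_B(X,D)=(X',D')$ is given by
$$D'=\beta D+hH_BX,\qquad X'=(I-\eta H_B)X-hH_B\widehat{D'} .$$
Let $\mu_t$ be the law of $Z_t$, and let $\mu=T^{-1}\sum_{t<T}\mu_t$. Lemma 1 gives $\int\|D\|\,d\mu\le C$. We can therefore fix a constant $R\ge1$ such that
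$$\mu(\|D\|\le R^2)\ge3/4.\tag{8}$$
A *word* of length $k$ is a composition of $k$ of the maps $\Phi_B$.

**Lemma 2 (near-invariance).** If $\theta\le1/2$ and $T\ge\eta^{-1}\log(1/\eta)$, then every word $\Phi$ of length $k$ and every Borel set $A$ satisfy
$$\mu(\Phi^{-1}A)\le\mu(A)+Ckh .$$

*Proof.* The map $\Phi_B$ first acts affinely on $D$ with $X$ fixed, and then affinely on $X$ with $D'$ fixed. It is thus a bijection. By Fubini's theorem, it multiplies Lebesgue measure by
$$\beta^n\det(I-\eta H_B)\ge e^{-Ch^2}.$$
Each $Z_t$ has a bounded density and a finite second moment, so its differential entropy $\operatorname{Ent}(Z_t)$ is finite. Since $B_t$ is independent of $Z_t$,
$$I_t:=\sum_Bp_B\,\mathrm{KL}(\Phi_B\mu_t\,\|\,\mu_{t+1})=\operatorname{Ent}(Z_{t+1})-\operatorname{Ent}(Z_{t+1}\mid B_t)\le\operatorname{Ent}(Z_{t+1})-\operatorname{Ent}(Z_t)+Ch^2 .$$
By (3), $\operatorname{Ent}(Z_0)\ge-C\log(1/\eta)$. The recursion gives $\mathbb E\|Z_T\|^2\le CT^4$, so $\operatorname{Ent}(Z_T)\le C\log T$. Therefore
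$$\frac1T\sum_{t<T}I_t\le Ch^2+C\frac{\log(T/\eta)}T\le Ch^2 .$$
Pinsker's and Jensen's inequalities now give $\|\Phi_B\mu-\mu\|_{\rm TV}\le Ch+1/T\le Ch$. Pushforwards do not increase total variation, so the triangle inequality proves the claim. ∎

Let $P^\perp=I-vv^\top$ and $|Z|_*=\max\{\|X\|,\|D\|^{1/2}\}$. For $\alpha\in(0,1)$, define the misaligned set
$$\mathcal M=\{(X,D):D=0\ \text{ or }\ \|P^\perp D\|>\alpha\|D\|\}.$$

**Lemma 3 (short words cause misalignment).** For every sufficiently small $\kappa>0$, there are $K\ge2R$ and $\alpha>0$, independent of $\eta,\theta,\rho$, with the following properties.

(a) If $\|D\|\le K^2h^2$, then some word of length at most two maps $Z=(X,D)$ into $\mathcal M$.

(b) For each $s\in[Kh,R]$, there is a list of at most $2|\mathfrak B|+2$ words, each of length at most $2\kappa s/h$. Every $Z$ with $\|D\|\le s^2$ and $|Z|_*>s/2$ is mapped into $\mathcal M$ by some word in the list. If also $|Z|_*\le s$, then all its images under the list satisfy $s/4<|\cdot|_*\le2s$.

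*Proof.* Suppose that $X\in\mathcal N$ and $P^\perp H_BX=0$ for all $B$. Then $HX$ is a multiple of $v$, and hence so is $X$. The hypothesis on $v$ forces $X=0$. By compactness, there is $c_0\in(0,L]$ such that
$$\max_B\|P^\perp H_BX\|\ge c_0\|X\|\qquad(X\in\mathcal N).\tag{9}$$
Also fix a batch $B_*$ with $\|H_{B_*}v\|\ge\lambda_1$.

Set $\kappa'=c_1\kappa$, where $c_1\le1$ is a small constant independent of $\kappa$, and set $K=R/\kappa'$. We choose $\alpha$ last.

*Part (a).* Suppose that no such word exists. Since $Z$ and all the $\Phi_BZ$ lie outside $\mathcal M$, (9) gives
$$hc_0\|X\|\le\alpha(2\|D\|+hL\|X\|).$$
For small $\alpha$, this implies $\|X\|\le C\alpha K^2h$. The state $(X',D')=\Phi_{B_*}Z$ then has $\|D'\|\le2K^2h^2$, and the same argument gives $\|X'\|\le C\alpha K^2h$.

On the other hand, $\widehat{D'}$ is within $2\alpha$ of $\pm v$, so $\|X'\|\ge h\lambda_1/2-\|X\|$. This is a contradiction for small $\alpha$.

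*Part (b).* Put $k=\lfloor\kappa s/h\rfloor$ and $k'=\lfloor\kappa's/h\rfloor\ge1$. The list consists of
$$\mathrm{id},\qquad\Phi_{B_*}^k,\qquad\Phi_B^{k'},\qquad\Phi_B^{k'}\circ\Phi_{B_*}^k\qquad(B\in\mathfrak B).$$
Since $h\le\kappa'$, we have $(k+k')h^2\le2\kappa R\kappa'\le\kappa$ for small $\kappa$. Along these words, all products of the factors $\beta$ or $I-\eta H_B$ are therefore within $O(\kappa)$ of the identity. If $|Z|_*\le s$, then $X$ moves by $O(\kappa s)$ and $D$ moves by $O(\kappa s^2)$. This proves the last assertion.

First consider any state with
$$\|D\|\le4s^2,\qquad\|X\|\ge\lambda_1\kappa s/16.\tag{10}$$
Choose $B$ by (9) and apply $\Phi_B^{k'}$. During these steps, $X$ moves by at most $C\kappa\|X\|+L\kappa's$. For small $c_1$ and $\kappa$, this is at most $c_0\|X\|/(4L)$. The final value $\tilde D$ hence satisfies
$$\|P^\perp(\tilde D-\beta^{k'}D)\|\ge\tfrac14c_0k'h\|X\|,\qquad\|\tilde D\|\le\|D\|+2Lk'h\|X\| .$$
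If both endpoints lay outside $\mathcal M$, we would have
$$\tfrac14c_0k'h\|X\|\le\alpha\big(8s^2+2Lk'h\|X\|\big).$$
This is impossible for small $\alpha$, because $k'h\|X\|\ge\lambda_1\kappa\kappa's^2/32$.

It remains to treat $Z\notin\mathcal M$ with $\|X\|<\lambda_1\kappa s/16$. In this case $\|D\|>s^2/4$. During $k$ steps of $\Phi_{B_*}$, the direction of $D$ stays within $O(\kappa+\alpha)$ of one fixed choice of $\pm v$. The resulting $X$ has norm at least
$$kh\lambda_1/2-\lambda_1\kappa s/16\ \ge\ \lambda_1\kappa s/16 .$$
So $\Phi_{B_*}^kZ$ satisfies (10), and the previous case applies. ∎

### A.2 Proof of Theorem 1

We cover the set in (8) using Lemma 3.

**Small states.** Since $\mu_{t+1}\ge p_B\Phi_B\mu_t$, every Borel set $A$ satisfies $\mu(\Phi_B^{-1}A)\le(\mu(A)+1/T)/p_B$. Lemma 3(a) therefore gives
$$\mu(\|D\|\le K^2h^2)\le C\mu(\mathcal M)+C/T .$$

**Remaining states.** These exist only if $Kh<R$. In that case $h\le1/2$, so Lemma 2 applies. They are covered by the sets
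$$A_R=\{\|D\|\le R^2,\ |Z|_*>R/2\},\qquad A_s=\{s/2<|Z|_*\le s\},$$
where $s=R2^{-j}\ge Kh$ and $j\ge1$. Let $\tilde A_R$ be the whole space, and let $\tilde A_s=\{s/4<|Z|_*\le2s\}$ for $s<R$. Lemmas 2 and 3(b) give
$$\mu(A_s)\le C\mu(\mathcal M\cap\tilde A_s)+C\kappa s .$$
Each point lies in at most four of the sets $\tilde A_s$, and the scales sum to at most $2R$.

**Conclusion.** Adding these bounds and using (8), we obtain
$$\tfrac34\le C\mu(\mathcal M)+C\kappa R+C/T,$$
where $C$ does not depend on $\kappa$. Fix $\kappa$ small enough that $C\kappa R\le1/4$. For small $\eta_0$, it follows that
$$\frac1T\sum_{t<T}\mathbb P(Z_{t+1}\in\mathcal M)\ge\mu(\mathcal M)-\frac1T\ge c .$$
On the event $Z_{t+1}\in\mathcal M$, comparing $\epsilon_t$ with $\pm\rho v$ gives
$$\mathcal F_t\ge\tfrac12(\lambda_1-\lambda_2)\alpha^2-L\|z_t\|/\rho .$$
By Lemma 1 and Markov's inequality, the second term exceeds half the first with time-averaged probability at most $C\eta$. Decreasing $\eta_0$ completes the proof. ∎

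### A.3 Useful lemmas for Theorem 2

We condition on $w,w'$ and allow constants to depend on them. Conditional convergence in probability for almost every $(w,w')$ implies the theorem by dominated convergence.

**Parameters.** Put $\gamma=2-\theta$, $\nu=\rho^r$, $\ell=\log(1/\rho)$ and $\nu_0=\sqrt\gamma\,\sigma/(\eta\rho)$. Then $\nu_0\le\nu$, with equality in Case 2. For small $\rho$, (5) gives
$$\rho\le\sqrt\eta\le\sqrt{\gamma/\eta}\le\frac{\nu^2}{\ell^2},\qquad\eta\le\sqrt\gamma\le\sqrt\eta,\qquad\frac{\eta\rho^2}\gamma\le\nu^4,\qquad\rho\le\nu^4,\qquad\sigma\le\nu\rho.\tag{11}$$

**Coordinates.** Let $\pi$ be the nearest-point projection onto $\Gamma$. It is smooth near the compact curve $Y([0,\tau])$. Define
$$y_t=\pi(x_t),\qquad z_t=x_t-y_t,\qquad H_t=H(y_t),\qquad K_t=\tfrac12H_t^2,\qquad s_t=(-1)^t,$$
$$D_t=\frac{s_t\gamma\,d_t}{\theta\eta\rho},\qquad W_t=D_{t-1}+\frac{\gamma s_t}{2\eta\rho}\nabla f(x_t),\qquad u_t=\hat W_t,\qquad q_t=u_t^\top K_tu_t .$$
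The vector $W_t$ is determined before $(B_t,\xi_t)$ is drawn, and $W_0=-w+o(1)$. For a unit vector $u$, write $\varphi_u(y)=u^\top H(y)u$. Its gradient on $\Gamma$ is $\operatorname{grad}\varphi_u(y)=P_y\nabla^3f(y)[u,u]$.

Let $\Pi(y)$ be the projector onto the top eigenvector in Case 1, and onto the normal space in Case 2. Fix a small $R_0>0$. Within distance $2R_0$ of the curve, $\Pi$ is smooth, and the eigenvalues of $H^2$ on its range exceed the others by a fixed gap. Almost surely,
$$k^\circ:=\|\Pi(y^\circ)\hat w\|^2>0 .$$

**Stopping time.** Let $t_*$ be the first $t\le T$ at which one of the conditions
$$\|z_t\|\le\ell^2\sqrt\eta\rho,\qquad R_1\le\|W_t\|\le R_2,\qquad\|y_t-Y(\eta\rho^2t)\|\le R_0\tag{12}$$
fails, and let $t_*=T$ if none does. The constants $R_1,R_2>0$ are chosen in Lemma 5.

We write $\mathsf M(\lambda)$ for a term of norm $O(\lambda)$ whose mean is zero given the past before step $t$. Martingale sums are stopped at $t_*$. By Azuma's inequality, a sum of scalar martingale differences bounded by $\lambda_j$ exceeds $\ell(\sum\lambda_j^2)^{1/2}$ in absolute value with probability at most $2e^{-\ell^2/2}$. This permits union bounds over polynomially many sums in $1/\rho$.

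**Lemma 4 (one step).** For $t<t_*$, we have $\epsilon_t=s_t\rho(u_t+O(\sqrt\gamma))$, and
$$z_{t+1}=(I-\eta H_t)z_t-\eta\rho s_tH_tu_t+\mathsf M(\eta\rho)+O(\eta^{3/2}\rho),\tag{13}$$
$$y_{t+1}=y_t-\tfrac12\eta\rho^2\big[\operatorname{grad}\varphi_{u_t}(y_t)+O(\nu^2)\big]+\mathsf M(\eta\rho),\tag{14}$$
$$W_{t+1}=W_t+\gamma\big[K_tu_t-W_t+O(\nu^2)\big]+\sqrt\gamma\big[\nu_0s_t\xi_t+\mathsf M(\nu^2)\big].\tag{15}$$

*Proof.* The first recursion in (2) becomes
$$D_t=(1-\gamma)D_{t-1}+\frac{\gamma s_t}{\eta\rho}\,g_t(x_t).\tag{16}$$
Interpolation gives $\|\nabla f_B(x_t)\|\le C\|z_t\|$. By (11) and (12), both $D_t-W_t$ and $D_{t-1}-W_t$ are $O(\sqrt\gamma)$. This proves the formula for $\epsilon_t$.

Let $A_t=\nabla^2f_{B_t}(y_t)$. Taylor expansion at $y_t$ gives
$$\tilde g_t:=g_t(x_t+\epsilon_t)=A_t(z_t+\epsilon_t)+\tfrac12\nabla^3f_{B_t}(y_t)[\epsilon_t,\epsilon_t]+\sigma\xi_t+O(\rho\|z_t\|+\rho^3).\tag{17}$$
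In particular, $\tilde g_t=O(\rho)$.

Since $\nabla f_B$ vanishes on $\Gamma$, the symmetric matrix $A_t$ annihilates tangent vectors, so its range is normal. The derivative $\partial\pi(x_t)$ annihilates the normal space at $y_t$ and equals $P_{y_t}+O(\|z_t\|)$. Insert (17) into
$$y_{t+1}-y_t=-\eta\,\partial\pi(x_t)\tilde g_t+O(\eta^2\rho^2).$$
The term containing $A_t$ vanishes exactly. In the next term, replace $\epsilon_t$ by $s_t\rho u_t$. Separating conditional means then gives (14).

Subtracting the same expansion from $x_{t+1}-x_t=-\eta\tilde g_t$ gives
$$z_{t+1}=z_t-\eta A_t(z_t+s_t\rho u_t)-\eta\sigma(I-\partial\pi(x_t))\xi_t+O(\eta\rho^2+\eta\rho\sqrt\gamma),$$
which implies (13).

Finally, (16) and the definition of $W_t$ give the exact identity
$$W_{t+1}=W_t-\gamma D_{t-1}+\frac{\gamma s_t}{\eta\rho}\big[g_t(x_t)-\nabla f(x_t)\big]-\frac{\gamma s_t}{2\eta\rho}\big[\nabla f(x_{t+1})-\nabla f(x_t)\big].$$
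The third term is $\sqrt\gamma\,[\nu_0s_t\xi_t+\mathsf M(\ell^2\sqrt{\gamma/\eta})]$. For the fourth term, use
$$\nabla f(x_{t+1})-\nabla f(x_t)=-\eta H_t\tilde g_t+O\big(\eta\rho(\|z_t\|+\eta\rho)\big).$$
By (17), the fourth term, including its sign, equals
$$\gamma\Big[\tfrac12H_tA_tu_t+\frac{s_t\sigma}{2\rho}H_t\xi_t+O(\nu^2)\Big]=\gamma\big[K_tu_t+O(\nu^2)\big]+\mathsf M(\gamma).$$
Since $\sqrt\gamma\le\nu^2$, this proves (15). ∎

The increment in (15) is $O(\sqrt\gamma\nu)$. Taylor expansion of the norm and of the direction therefore yields
$$\|W_{t+1}\|=\|W_t\|+\gamma\big[q_t-\|W_t\|+O(\nu^2)\big]+\mathsf M(\sqrt\gamma\nu),\tag{18}$$
$$u_{t+1}=u_t+\gamma\Big[\frac{(K_t-q_tI)u_t}{\|W_t\|}+O(\nu^2)\Big]+\sqrt\gamma\Big[\frac{\nu_0s_t(I-u_tu_t^\top)\xi_t}{\|W_t\|}+\mathsf M(\nu^2)\Big].\tag{19}$$

**Lemma 5 (confinement).** There are constants $R_1,R_2$ such that, with probability tending to one, the following holds for all $t\le t_*$. The first two conditions in (12) are satisfied, and $k_t:=\|\Pi(y_t)u_t\|^2\ge k^\circ/4$.

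*Proof.* *Distance to $\Gamma$.* For even $t<t_*$, add two consecutive instances of (13). The expansion remains valid at $t+1$, because a single step preserves (12) up to constant factors. The alternating terms cancel up to $O(\eta\rho\sqrt\gamma)$, so
$$z_{t+2}=(I-2\eta H_t)z_t+\mathsf M(\eta\rho)+O(\eta^{3/2}\rho).$$
The matrix $H_t$ is uniformly positive on the normal space, which contains $z_t$. Young's inequality gives
$$\|z_{t+2}\|^2\le(1-c\eta)\|z_t\|^2+C\eta^2\rho^2+\mathsf M(\ell^2\eta^{3/2}\rho^2).$$
Unroll this inequality and apply Azuma's inequality to the geometrically weighted sums. With probability tending to one, $\|z_t\|^2\le C\ell^3\eta\rho^2$ at all even times up to $t_*$. One further step changes $z_t$ by $O(\eta\rho)$. For small $\rho$, this implies the first condition in (12).

*Direction of $W_t$.* The spectral gap associated with $\Pi$ gives
$$u_t^\top\Pi(y_t)K_tu_t-q_tk_t\ge c\,k_t(1-k_t).$$
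Combining this with (11), (14) and (19), we obtain
$$k_{t+1}\ge k_t+\gamma\big[c\,k_t(1-k_t)-C\nu^2\big]+\mathsf M(\sqrt\gamma\nu).\tag{20}$$
With probability tending to one, the martingale sums in (18) and (20) over every interval of length $j$ are bounded in absolute value by
$$C\ell\nu\sqrt{\gamma j}\le C\ell\nu(1+\gamma j).\tag{21}$$
On $[k^\circ/4,k^\circ/2]$, the drift in (20) is at least $c\gamma$. Single steps are $o(1)$, and $\ell\nu\to0$. Hence (21) excludes a downward crossing of this interval.

*Length of $W_t$.* The bound on $k_t$ implies $q_-\le q_t\le q_+$ for positive constants $q_\pm$ that do not depend on $R_1,R_2$. The same crossing argument, applied to (18), keeps $\|W_t\|$ between $\frac12\min\{\|w\|,q_-\}$ and $2\max\{\|w\|,q_+\}$. Take these two numbers as $R_1$ and $R_2$. ∎

**Lemma 6 (alignment).** Let $\Delta_t=S(y_t)-\varphi_{u_t}(y_t)\ge0$. Then $T^{-1}\sum_{t<t_*}\Delta_t\to0$ in probability.

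*Proof.* *Case 1.* Here $\Delta_t\le C(1-k_t)$. Sum (20), and use (21) and $k_t\ge k^\circ/4$. With probability tending to one,
$$\frac1T\sum_{t<t_*}\Delta_t\le\frac C{\gamma T}+C\ell\nu .$$
The right side tends to zero by (11).

*Case 2.* Divide time into windows of length $J=\lceil1/(\gamma\nu^2)\rceil$. By (11), $J=o(T)$. Consider a window that starts at $t_0<t_*$, and condition on the past at that time. For $t$ in this window, (14) and (11) give
$$\mathbb E\big[\mathbf 1_{t<t_*}\|y_t-y_{t_0}\|\big]\le C\eta\rho^2J+C\eta\rho\sqrt J\le C\nu^2.\tag{22}$$
Choose any unit top eigenvector $v$ of $H_{t_0}$, and set
$$\alpha_t=\langle v,u_t\rangle,\qquad G_t=\lambda_{\max}(K_t)-q_t .$$
The quantity $G_t$ is bounded. Since $H_t^2\preceq S(y_t)H_t$, it also satisfies $G_t\ge\frac12S(y_t)\Delta_t\ge c\Delta_t$.

The largest eigenvalue is a Lipschitz function of the matrix, whatever its multiplicity. So (19) gives
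$$\mathbb E[\alpha_{t+1}-\alpha_t\mid\text{past}]=\gamma\Big[\frac{G_t\alpha_t}{\|W_t\|}+O\big(\nu^2+\|y_t-y_{t_0}\|\big)\Big].$$
The increment $\alpha_{t+1}-\alpha_t$ is $O(\sqrt\gamma\nu)$. If $|\alpha_t|\le\nu$, its conditional second moment is at least $c\gamma\nu^2$, because $\nu_0=\nu$.

Consider the convex function $\psi(\alpha)=\sqrt{\alpha^2+\nu^2}$. It satisfies $|\psi'|\le1$ and $\alpha\psi'(\alpha)\ge0$. Moreover,
$$\alpha\psi'(\alpha)\ge\nu/\sqrt2\quad\text{for }|\alpha|\ge\nu,\qquad\psi''(\alpha)\ge c/\nu\quad\text{for }|\alpha|\le2\nu .$$
Use the first of these bounds when $|\alpha_t|>\nu$, and the second otherwise. In both cases,
$$\mathbb E[\psi(\alpha_{t+1})-\psi(\alpha_t)\mid\text{past}]\ge\gamma\big[c\nu\Delta_t-C\nu^2-C\|y_t-y_{t_0}\|\big].$$
Sum this over the times $t<t_*$ in the window. Since $0\le\psi(\alpha_t)\le2$, (22) yields
$$\mathbb E\sum_t\Delta_t\le\frac{2+C\gamma\nu^2J}{c\gamma\nu}\le C\nu J .$$
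Adding over windows gives $\mathbb E\big[T^{-1}\sum_{t<t_*}\Delta_t\big]\le C\nu\to0$. ∎

### A.4 Proof of Theorem 2

Let $U\succeq0$ have trace one, and put $\varphi_U=\langle U,H(\cdot)\rangle$, so that $\varphi_U\le S$. For $y,y'$ in a compact part of $\Gamma$, the component of $y'-y$ normal to $\Gamma$ at $y$ is $O(\|y'-y\|^2)$. Hence, uniformly in $U$,
$$\langle\operatorname{grad}\varphi_U(y),\,y'-y\rangle\le S(y')-\varphi_U(y)+C\|y'-y\|^2.\tag{23}$$

Write $Y_t=Y(\eta\rho^2t)$ and $E_t=\|y_t-Y_t\|^2$. Applying (23) at $y_t$ with $U=u_tu_t^\top$ gives
$$-\langle y_t-Y_t,\operatorname{grad}\varphi_{u_t}(y_t)\rangle\le S(Y_t)-S(y_t)+\Delta_t+CE_t .$$
Next apply (23) along the curve $Y$, with $y'=y_t$ and with the matrices $U$ from (4). The curve $Y$ and the function $S$ are Lipschitz, so integrating over one step gives
$$-2\langle y_t-Y_t,\,Y_{t+1}-Y_t\rangle\le\eta\rho^2\big[S(y_t)-S(Y_t)+CE_t+C\eta\rho^2\big].$$
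Now expand $E_{t+1}$ using (14). The values of $S$ cancel, and for $t<t_*$ we obtain
$$E_{t+1}\le E_t+\eta\rho^2\big[CE_t+\Delta_t+C\nu^2+C\eta\big]+\mathsf M(\eta\rho).$$
The martingale has total variance $O(T\eta^2\rho^2)=O(\eta)$. By Doob's inequality, its maximum tends to zero in probability. Since $E_0\to0$ and $\eta\rho^2T\le\tau$, Lemma 6 and Grönwall's inequality give
$$\max_{t\le t_*}E_t\to0\quad\text{in probability}.$$

Together with Lemma 5, this shows that all three conditions in (12) hold at $t_*$ with probability tending to one. On that event $t_*=T$. Since $\|z_t\|=o(\rho)$ there, the iterates $x_t$ converge uniformly to the sharpness flow.

On the same event, Taylor expansion at $y_t$ gives
$$f(x_t+\epsilon)=f(y_t)+\tfrac12\epsilon^\top H_t\epsilon+o(\rho^2),$$
uniformly over $t<T$ and $\|\epsilon\|\le\rho$. By Lemma 4, it follows that $\mathcal F_t=\frac12\Delta_t+o(1)$ uniformly in $t$. Lemma 6 then shows that the average friendliness tends to zero in probability. ∎
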